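\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{mydef}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tolaw}{\stackrel{\mathrm{law}}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[A logarithmic threshold for least squares]
{A sharp logarithmic threshold for least squares drift estimation in Ornstein-Uhlenbeck processes of the second kind}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
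The Ornstein-Uhlenbeck process of the second kind solves $\ud X_t=-\theta X_t\,\ud t+e^{-t}\,\ud B_{a_t}$ with $a_t=He^{t/H}$. For fractional Brownian motion $B$, Azmoodeh and Morlanes proved that the least squares estimator of $\theta>1$ is asymptotically normal at rate $\sqrt T$ for every $H\in(\frac12,1)$. We determine how far this extends to continuous $H$-self-similar noises with stationary increments and finite fourth moment, for $H\in(0,1)$ and $\theta>0$. Suppose that the normalized quadratic variation of $B$ over $n$ steps tends to its mean in $L^2$ at rate $(\log n)^{-\beta}$. If $\beta>\frac12$, the error is $O_{\P}(T^{-1/2})$, and it has a normal limit, possibly degenerate, when the increments are ergodic. The exact worst-case order of the error is $T^{-1/2}\log T$ for $\beta=\frac12$ and $T^{-\beta}$ for $0<\beta<\frac12$. These orders are attained by arbitrarily small second chaos perturbations of fractional Brownian motion with unchanged covariance and mixing increments. More generally, we obtain an exact integral test for the rate $\sqrt T$, and an example with a Rosenblatt limit.
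\end{abstract}

\maketitle

\section{Introduction}
Let $B$ be a continuous $H$-self-similar process with stationary increments, where $H\in(0,1)$ and $\E B_1^2=1$. Whether or not it is Gaussian, it is centered and has covariance
\[
R_H(t,s)=\tfrac12\big(|t|^{2H}+|s|^{2H}-|t-s|^{2H}\big).
\]
Put $a_t=He^{t/H}$ and $Y^{(1)}_t=\int_0^te^{-s}\,\ud B_{a_s}$. Following Kaarakka and Salminen \cite{k-s}, who treated fractional Brownian motion, we call the solution of
\begin{equation}\label{langevin}
\ud X_t=-\theta X_t\,\ud t+\ud Y^{(1)}_t,\qquad X_0=0,\quad\theta>0,
\end{equation}
an Ornstein-Uhlenbeck process of the second kind. The process of the first kind is driven by $B$ itself.

Suppose that $H$ is known and $X$ is observed on $[0,T]$. For fractional Brownian motion and $\theta>1$, Azmoodeh and Morlanes \cite{a-m} proved that the least squares estimator of $\theta$ is asymptotically normal at rate $\sqrt T$ for all $H\in(\frac12,1)$. They pointed out the contrast with the first kind, where the theorem of Hu and Nualart \cite{h-n} requires $H<\frac34$. Later work on the second kind covers discrete observations \cite{a-v}, other Gaussian noises \cite{s-v}, and Berry-Esseen bounds \cite{b-b-e,e-c}. These results are Gaussian, and they rest on the fast decay of the covariance of the stationary solution. For the first kind with a non-Gaussian Hermite noise, Nourdin and Tran \cite{n-t} showed that the second moment estimator has a slower rate and a Rosenblatt limit.

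The stationary solution of \eqref{langevin} has the same exponentially decaying covariance for every $B$. One may therefore ask whether the central limit theorem of \cite{a-m} holds for every sufficiently integrable noise with ergodic increments. We show that it does not, and we find the threshold that takes the place of $H=\frac34$. Assume that $\E B_1^4<\infty$ and that
\begin{equation}\label{qv}
V_n:=\frac1n\sum_{k=1}^n(B_k-B_{k-1})^2-1\quad\text{satisfies}\quad\Vert V_n\Vert_{L^2}=O\big(v(\log n)\big),
\end{equation}
where $v$ is continuous, decreases to zero, and satisfies $(1+x)^{-1}\le v(x)\le1$. We prove that the worst-case order of the error over these noises is exactly
\begin{equation}\label{rate}
r_T=\frac{J(T)}{\sqrt T},\qquad J(T)=\int_0^T\frac{v(x)}{\sqrt x}\,\ud x .
\end{equation}
If $J(\infty)<\infty$, the central limit theorem holds for every such noise with ergodic increments. This includes all Hermite processes. If $J(\infty)=\infty$, it fails for an explicit noise in the first two Wiener chaoses. The same statements hold for the second moment estimator. The lower bound concerns these two estimators and is not a bound for all estimators, see Remark \ref{ratio}.

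The key point for the upper bound is Lemma \ref{dilation}. Since the increments are stationary, the origin of time can be chosen at random, and its binary digits generate a filtration suitable for martingale approximation \cite{go}. The resulting Markov chain is of the type used by Furstenberg \cite{fu} for fractal measures. The idea that translation coboundaries decorrelate under dilations appears in Chaika and Eskin \cite{c-e}. Projective conditions with the weight $x^{-1/2}$ are familiar for general stationary sequences \cite{p-u}. The lower bound has to be realized inside the much more rigid class of self-similar processes with stationary increments. For this we give a pulse representation of fractional Brownian motion, in the spirit of \cite{c-m}, a random volatility. The volatility is built from white noise on cones as in \cite{b-m}, but is weighted so that its law is invariant under translations and dilations.

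Section \ref{prel} describes the model and the estimators and quotes two tools. Section \ref{main} contains the results and their proofs. Two deterministic estimates are placed in the appendix.

\section{Preliminaries}\label{prel}
We write $\Vert\cdot\Vert$ for the norm of $L^2(\P)$ and $\Vert\cdot\Vert_4$ for that of $L^4(\P)$. The symbol $O_{L^2}(b_T)$ denotes a random variable whose norm is at most $Cb_T$ for $T\ge1$. The positive constants $c,C$ may depend on $H$, $\theta$ and the noise, but never on $T$.

\subsection{Self-similar noises}
Let $\Omega$ be the space of continuous functions $\omega:\R\to\R$ with $\omega(0)=0$. For $s,t\in\R$ define
\[
(\tau_s\omega)(u)=\omega(s+u)-\omega(s),\qquad (D_t\omega)(u)=e^{-t}\omega(e^{t/H}u).
\]
These are two continuous flows on $\Omega$, and
\begin{equation}\label{commute}
D_t\tau_s=\tau_{se^{-t/H}}D_t .
\end{equation}

\begin{mydef}
The class $\cB_H$ consists of the processes $B$ with paths in $\Omega$ whose law is invariant under both flows, and for which $\E B_1^2=1$ and $\E B_1^4<\infty$. The increments of $B$ are called ergodic, or mixing, if the flow $\tau$ has this property.
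\end{mydef}

A process with stationary increments on $[0,\infty)$ has a two-sided extension, unique in law, so indexing by $\R$ is no restriction.

\begin{mydef}
A function $v$ on $[0,\infty)$ is admissible if it is continuous and nonincreasing, tends to zero, and satisfies $(1+x)^{-1}\le v(x)\le1$. The class $\cB_H(v)$ consists of those $B\in\cB_H$ that satisfy \eqref{qv}.
\end{mydef}

The lower bound on $v$ only serves to absorb negative powers of $n$. Replacing $v(x)$ by $\max(v(x),(1+x)^{-1})$ does not change the order of $r_T$.

\subsection{The process of the second kind and the estimators}
The chain rule suggests the value $I_T=\frac12X_T^2+\theta\int_0^TX_t^2\,\ud t$ for the pathwise integral of $X$ against $Y^{(1)}$. We define the \textit{least squares estimator} by
\begin{equation}\label{lse}
\widehat\theta_T=\theta-\frac{I_T-\E I_T}{\int_0^TX_t^2\,\ud t}.
\end{equation}
For fractional Brownian motion with $H>\frac12$, the Skorokhod integral $\int_0^TX_t\,\delta Y^{(1)}_t$ is centered and differs from $I_T$ by a deterministic term. Hence \eqref{lse} is the estimator of \cite{a-m}. As in that paper, it involves the true parameter. We therefore also treat a statistic, the \textit{second moment estimator}
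\[
\widetilde\theta_T=m^{-1}\Big(\frac1T\int_0^TX_t^2\,\ud t\Big),\qquad m(\theta)=\lim_{t\to\infty}\E X_t^2 .
\]
It is given an arbitrary value when the average is outside the range of $m$.

The process $\{B_{a_t}\}$ has the law of $\{H^HB_{e^{t/H}}\}$, and a known constant factor in the noise changes neither estimator. In the proofs we thus take $a_t=e^{t/H}$. The Lamperti transform $L_t=e^{-t}B_{e^{t/H}}=(D_tB)(1)$ is stationary, and $\ud Y^{(1)}_t=\ud L_t+L_t\,\ud t$. It follows that
\begin{equation}\label{U}
X_t=U_t-e^{-\theta t}U_0,\qquad U_t=L_t+(1-\theta)\int_0^\infty e^{-\theta u}L_{t-u}\,\ud u .
\end{equation}
The covariance $\rho$ of $L$ and its spectral measure $\widehat\rho$ depend only on $H$, and
\[
m(\theta)=\E U_0^2=\int_\R\frac{1+\lambda^2}{\theta^2+\lambda^2}\,\widehat\rho(\ud\lambda).
\]
So $m$ is smooth and $m'<0$. Put $\Delta_T=\frac1T\int_0^TX_t^2\,\ud t-m(\theta)$. By \eqref{U}, $\Vert X_t^2-U_t^2\Vert\le Ce^{-\theta t}$, and hence $\E\Delta_T=O(1/T)$. Consequently, whenever $\Delta_T\to0$ in probability,
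\begin{equation}\label{expansion}
\begin{split}
\widehat\theta_T-\theta&=\Big(-\frac{\theta}{m(\theta)}+o_\P(1)\Big)\Delta_T+O_\P(1/T),\\
\widetilde\theta_T-\theta&=\Big(\frac1{m'(\theta)}+o_\P(1)\Big)\Delta_T .
\end{split}
\end{equation}

\subsection{Two tools}
\begin{propo}\cite{bi}\label{mclt}
If $\{d_j\}$ is a stationary ergodic sequence of square integrable martingale differences, then $n^{-1/2}\sum_{j=0}^{n-1}d_j\tolaw\mathcal N(0,\E d_0^2)$.
\end{propo}

\begin{propo}\cite[Theorem 8]{c-w}\label{cw}
There is an absolute constant $C$ such that every nonzero $F$ in the sum of the Wiener chaoses of orders $0,1,2$ satisfies $\P(|F|\le\eta\Vert F\Vert)\le C\sqrt\eta$ for all $\eta>0$.
\end{propo}

The second result is stated in \cite{c-w} for polynomials in finitely many variables. It extends to the present setting by approximation in $L^2$.

\section{Main Results}\label{main}
Throughout, $H\in(0,1)$ and $\theta>0$ are arbitrary, and $J$ and $r_T$ are given by \eqref{rate}. Note that $2v(T)\le r_T\to0$. The first theorem is the upper bound.

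\begin{thm}\label{upper}
Let $v$ be admissible and $B\in\cB_H(v)$. Then $\widehat\theta_T-\theta=O_\P(r_T)$ and $\widetilde\theta_T-\theta=O_\P(r_T)$. If moreover $J(\infty)<\infty$ and $B$ has ergodic increments, then
\[
\sigma^2=\lim_{T\to\infty}\frac{1}{T\,m(\theta)^2}\Var\Big(\int_0^TX_t^2\,\ud t\Big)
\]
exists in $[0,\infty)$, and
\[
\sqrt T(\widehat\theta_T-\theta)\tolaw\mathcal N(0,\theta^2\sigma^2),\qquad
\sqrt T(\widetilde\theta_T-\theta)\tolaw\mathcal N\Big(0,\frac{m(\theta)^2}{m'(\theta)^2}\sigma^2\Big).
\]
\end{thm}

The second theorem shows that neither the integral condition nor the rate can be improved.

\begin{thm}\label{lower}
Let $v$ be admissible with $J(\infty)=\infty$. There exist a fractional Brownian motion $B^H$ and a process $Z$ in the second Wiener chaos such that, for every $\varepsilon\in(0,1)$, the noise
\[
B=\sqrt{1-\varepsilon^2}\,B^H+\varepsilon Z
\]
belongs to $\cB_H(v)$ and has mixing increments. For this noise and every $\theta>0$ there is a constant $C$ such that
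\[
\limsup_{T\to\infty}\P\big(|\widehat\theta_T-\theta|\le\eta\,r_T\big)\le C\sqrt\eta\qquad\text{for all }\eta>0 .
\]
In particular, $\sqrt T|\widehat\theta_T-\theta|\to\infty$ in probability. The same holds for $\widetilde\theta_T$.
\end{thm}

Beyond the threshold, normality can be lost as well. For $0<\beta<\frac12$, let $\mathcal R_\beta$ be the double Wiener-It\^o integral of
\begin{equation}\label{rosenblatt}
f(x_1,x_2)=\beta\int_0^1(x_1-t)_+^{-\frac{1+\beta}2}(x_2-t)_+^{-\frac{1+\beta}2}\,\ud t .
\end{equation}
Up to a positive factor, this is the Rosenblatt variable of index $1-\beta$, see \cite{ta}.

\begin{thm}\label{noncentral}
Let $0<\beta<\frac12$ and $v(x)=(1+x)^{-\beta}$. There is a noise $B\in\cB_H(v)$ in the second Wiener chaos, with mixing increments, such that for every $\theta>0$
\[
T^\beta(\widehat\theta_T-\theta)\tolaw-\theta H^\beta\mathcal R_\beta,\qquad
T^\beta(\widetilde\theta_T-\theta)\tolaw\frac{m(\theta)}{m'(\theta)}H^\beta\mathcal R_\beta .
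\]
\end{thm}

\begin{rmk}
By Theorems \ref{upper} and \ref{lower}, the estimators are $\sqrt T$-consistent for every $B\in\cB_H(v)$ if and only if $\int_0^\infty v(x)x^{-1/2}\,\ud x<\infty$. For $v(x)=(1+x)^{-\beta}$,
\[
r_T\asymp\begin{cases}T^{-1/2}&\text{if }\frac12<\beta\le1,\\ T^{-1/2}\log T&\text{if }\beta=\frac12,\\ T^{-\beta}&\text{if }0<\beta<\frac12.\end{cases}
\]
Since $r_T\ge2v(T)$, the convergence can be arbitrarily slow, even for noises with mixing increments and moments of all orders.
\end{rmk}

\begin{rmk}
A Hermite process of order $p\ge2$ and index $H>\frac12$ has ergodic increments and satisfies $\Vert V_n\Vert=O(n^{-2(1-H)/p})$, see \cite{c-t-v}. Theorem \ref{upper} therefore gives a normal limit at rate $\sqrt T$ for all $p$ and $H$, in contrast with the result of \cite{n-t} for the first kind.
\end{rmk}

The proofs rest on three lemmas. In the first two, $B\in\cB_H$ is the coordinate process on $\Omega$ and $\P$ is its law. For $F\in L^2(\P)$ put
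\[
S_TF=\int_0^TF\circ D_t\,\ud t,\qquad A_hF=\frac1h\int_0^hF\circ\tau_s\,\ud s .
\]
For integers $k\ge1$ and for $1\le T\le\infty$, put
\begin{align*}
b_F(k)&=\sup_{h\ge2^{k-1}}\Vert A_hF\Vert+\sup_{|s|\le2^{-k}}\Vert F\circ\tau_s-F\Vert,\\
N_T(F)&=\Vert F\Vert+\sum_{j\ge0,\ 2^j\le T}2^{j/2}\,b_F(2^j).
\end{align*}
The first lemma turns information about translations into a limit theorem for dilations.

\begin{lemma}\label{dilation}
For $T\ge1$ we have $\Vert S_TF\Vert\le C\sqrt T\,N_T(F)$, where $C$ depends only on $H$. If $N_\infty(F)<\infty$ and the increments are ergodic, then $\sigma_F^2=\lim_{T\to\infty}\Vert S_TF\Vert^2/T$ exists and $T^{-1/2}S_TF\tolaw\mathcal N(0,\sigma_F^2)$.
\end{lemma}

\begin{proof}[\textbf{Proof}]
\textit{Step 1: discretization.} Let $\ell=H\log2<1$, $\Phi=D_{-\ell}$ and $\bar F=S_\ell F$. By \eqref{commute}, $\Phi\tau_s=\tau_{2s}\Phi$. Also, with $\lambda=e^{-t/H}$,
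\[
A_h(F\circ D_t)=(A_{\lambda h}F)\circ D_t,\qquad F\circ D_t\circ\tau_s=F\circ\tau_{\lambda s}\circ D_t .
\]
For $t\in[0,\ell]$ we have $\lambda\in[\frac12,1]$. Therefore
\begin{equation}\label{Fbar}
\Vert A_{2^k}\bar F\Vert+\sup_{|s|\le2^{-k}}\Vert\bar F\circ\tau_s-\bar F\Vert\le b_F(k).
\end{equation}
Let $n=\lfloor T/\ell\rfloor$. Then $\Vert S_TF-S_{n\ell}F\Vert\le\Vert F\Vert$. Composing with $\Phi^{n-1}$ shows that $S_{n\ell}F$ has the law of $\sum_{k=0}^{n-1}\bar F\circ\Phi^k$.

\textit{Step 2: a random origin.} Both $\Phi$ and $\tau_1\Phi$ preserve $\P$. Hence there is a stationary Markov chain $\{(\omega_k,\zeta_k)\}_{k\in\mathbb Z}$ on $\Omega\times\{0,1\}$ such that $\omega_k$ has law $\P$, the bit $\zeta_{k+1}$ is fair and independent of $\cF_k=\sigma(\omega_j,\zeta_j:j\le k)$, and
\[
\omega_{k+1}=\tau_{\zeta_{k+1}}\Phi\,\omega_k .
\]
The variable $x_k=\sum_{j\ge1}2^{-j}\zeta_{k+j}$ is uniform on $[0,1]$ and independent of $\cF_k$. So $\omega_k^*=\tau_{x_k}\omega_k$ has law $\P$. Since $2x_k=\zeta_{k+1}+x_{k+1}$, we have $\omega^*_{k+1}=\Phi\omega_k^*$. Thus the sequence $f_k=\bar F(\omega_k^*)$ has the law of $\{\bar F\circ\Phi^k\}$.

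For $p\ge1$,
\[
\E(f_p\mid\cF_0)=\int_0^1\bar F(\tau_{2^px}\Phi^p\omega_0)\,\ud x=(A_{2^p}\bar F)(\Phi^p\omega_0).
\]
Moreover, truncating $x_0$ after $p$ digits changes it by at most $2^{-p}$ and gives an $\cF_p$-measurable approximation of $f_0$. Hence $\Vert f_0-\E(f_0\mid\cF_p)\Vert$ is at most the second term of \eqref{Fbar}. By stationarity, the variables
\[
f_k^{(p)}=\E(f_k\mid\cF_{k+p})-\E(f_k\mid\cF_{k-p})
\]
satisfy $\Vert f_k-f_k^{(p)}\Vert\le b_F(p)$.

\textit{Step 3: the variance bound.} The projections $P_j=\E(\cdot\mid\cF_j)-\E(\cdot\mid\cF_{j-1})$ are mutually orthogonal, and $f_k^{(p)}=\sum_{j=k-p+1}^{k+p}P_jf_k$. So $f_k^{(2p)}-f_k^{(p)}$ is an orthogonal projection of $f_k-f_k^{(p)}$, and two such differences are orthogonal if their indices differ by at least $4p$. Writing $\Sigma_n$ for the sum over $0\le k<n$, we obtain
\[
\Vert\Sigma_n(f^{(2p)}-f^{(p)})\Vert\le\sqrt{8pn}\;b_F(p),\qquad\Vert\Sigma_nf^{(1)}\Vert\le2\sqrt n\,\Vert F\Vert .
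\]
Let $2^M\le T<2^{M+1}$. The triangle inequality gives
\[
\Vert\Sigma_n(f-f^{(2^M)})\Vert\le n\,b_F(2^M)\le C\sqrt n\,2^{M/2}b_F(2^M).
\]
By telescoping,
\begin{equation}\label{telescope}
\Vert\Sigma_n(f-f^{(2^i)})\Vert\le C\sqrt n\sum_{j=i}^M2^{j/2}b_F(2^j),\qquad0\le i\le M .
\end{equation}
The case $i=0$ proves the first assertion.

\textit{Step 4: ergodicity of the chain.} Assume that the increments are ergodic, and let $E$ be a shift invariant event of the chain. Up to a null set, $E$ is determined by the chain after time $k$, whose conditional law given $\cF_k$ depends only on $\omega_k$. So the conditional probability of $E$ given $\cF_k$ is $\chi(\omega_k)$, for a function $\chi$ that does not depend on $k$. The norm $\Vert\chi(\omega_k)-\one_E\Vert$ is constant in $k$, and it tends to zero by martingale convergence. Hence $\chi(\omega_0)=\chi(\omega_1)=\one_E$ almost surely. Restricting to $\{\zeta_1=0\}$ gives $\chi\circ\Phi=\chi$ almost surely.

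We now use Mautner's argument. For every $s$,
\[
\Vert\chi\circ\tau_s-\chi\Vert=\Vert\chi\circ\Phi^{-k}\circ\tau_s-\chi\circ\Phi^{-k}\Vert=\Vert\chi\circ\tau_{2^{-k}s}-\chi\Vert .
\]
The right side tends to zero as $k\to\infty$, since $\tau$ acts strongly continuously on $L^2(\P)$. So $\chi$ is invariant under $\tau$, and hence constant. The chain is ergodic.

\textit{Step 5: the limit law.} For fixed $p$, the variables $d_j=\sum_{k=j-p}^{j+p-1}P_jf_k$ are stationary ergodic martingale differences, and $\Sigma_nf^{(p)}-\Sigma_nd$ is bounded in $L^2$. By Proposition \ref{mclt}, $n^{-1/2}\Sigma_nf^{(p)}$ converges in law to $\mathcal N(0,\sigma_p^2)$ with $\sigma_p=\Vert d_0\Vert$, and its norm converges to $\sigma_p$. If $N_\infty(F)<\infty$, then \eqref{telescope} gives
\[
\lim_{i\to\infty}\limsup_{n\to\infty}n^{-1/2}\Vert\Sigma_n(f-f^{(2^i)})\Vert=0 .
\]
Hence $\{\sigma_{2^i}\}$ is a Cauchy sequence, and both convergences pass to $n^{-1/2}\Sigma_nf$. Step 1 completes the proof.
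\end{proof}

The second lemma reduces quadratic functionals of $L$ to the single functional $\int_0^TL_t^2\,\ud t=S_T(B_1^2)$. The remainder is of order at most $\sqrt T$ for every noise in $\cB_H$.

\begin{lemma}\label{reduction}
Let $\nu$ be a signed measure on $[0,\infty)$ with $\int(1+u)\,|\nu|(\ud u)<\infty$, and let $U^\nu_t=\int L_{t-u}\,\nu(\ud u)$. There is a centered $K\in L^2(\P)$ with $N_\infty(K)<\infty$ such that
\[
\int_0^T(U_t^\nu)^2\,\ud t=\E\big[(U_0^\nu)^2\big]\,S_T(B_1^2)+S_TK+O_{L^2}(1).
\]
In particular, for the measure $\nu$ in \eqref{U},
\begin{equation}\label{Delta}
T\Delta_T=m(\theta)\,S_T(B_1^2-1)+S_TK+O_{L^2}(1).
\end{equation}
\end{lemma}

\begin{proof}[\textbf{Proof}]
Fix $u>0$. Put $\delta=e^{-u/H}$ and $w=-H\log(1-\delta)$, so that $L_{-u}=\delta^{-H}B_\delta$ and $L_{-w}=(1-\delta)^{-H}B_{1-\delta}$. Let
\[
G=B_{1-\delta}^2,\qquad K_u=\frac{G-G\circ\tau_\delta}{2\delta^H},
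\]
and set $K_0=0$. Since $G\circ\tau_\delta=(B_1-B_\delta)^2$ and $\rho(u)=\delta^{-H}R_H(\delta,1)$, polarization gives
\[
L_{-u}L_0=\rho(u)L_0^2+K_u+\frac{\delta^H}2(L_{-u}^2-L_0^2)-\frac{(1-\delta)^{2H}}{2\delta^H}(L_{-w}^2-L_0^2).
\]
For every $F\in L^2(\P)$,
\begin{equation}\label{shift}
\Vert S_T(F\circ D_t-F)\Vert\le2|t|\,\Vert F\Vert .
\end{equation}
Both $u\delta^H=ue^{-u}$ and $w(1-\delta)^{2H}\delta^{-H}$ are bounded for $\delta\in(0,1)$. Thus, uniformly in $u$,
\begin{equation}\label{lag}
S_T(L_{-u}L_0)=\rho(u)S_T(B_1^2)+S_TK_u+O_{L^2}(1).
\end{equation}

Next we bound $N_\infty(K_u)$. Let $\kappa=\Vert B_1\Vert_4$. Factoring the difference of squares and using $\Vert B_t-B_s\Vert_4=\kappa|t-s|^H$, we get $\Vert G\circ\tau_s-G\Vert\le4\kappa^2|s|^H$. Consequently
\[
\Vert K_u\Vert\le2\kappa^2,\qquad\Vert K_u\circ\tau_s-K_u\Vert\le4\kappa^2e^u|s|^H .
\]
The integral $A_hK_u$ telescopes, so $\Vert A_hK_u\Vert\le\delta^{1-H}\Vert G\Vert/h\le\kappa^2/h$. Using $\min(1,x)\le x^{1/(1+u)}$, we find
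\[
b_{K_u}(k)\le C\min(1,e^u2^{-kH})\le C\,2^{-kH/(1+u)} .
\]
Summing over dyadic $k$ gives $N_\infty(K_u)\le C\sqrt{1+u}$.

Finally, by \eqref{shift}, $\int_0^TL_{t-u}L_{t-u'}\,\ud t$ differs from $S_T(L_{-|u-u'|}L_0)$ by at most $C\min(u,u')$ in norm. Integrate \eqref{lag} against $\nu\otimes\nu$ and take $K=\iint K_{|u-u'|}\,\nu(\ud u)\nu(\ud u')$. Minkowski's inequality gives $N_\infty(K)<\infty$.
\end{proof}

We now construct the noises of Theorems \ref{lower} and \ref{noncentral}. Equip the half-plane $\{z=(x,y):y>0\}$ with the measure $\mu(\ud z)=y^{-2}\,\ud x\,\ud y$. This measure is invariant under the maps $z\mapsto\lambda z+(s,0)$, where $\lambda>0$ and $s\in\R$. Let $W$ and $W'$ be independent white noises with control measure $\mu$. With $\psi(x)=(1-|x|)_+$, define
\[
k_t(x,y)=c_H\,y^H\Big[\psi\Big(\frac{t-x}y\Big)-\psi\Big(\frac xy\Big)\Big].
\]
By Lemma \ref{kernel} in the appendix, $c_H$ can be chosen so that $\pi(\ud z)=k_1(z)^2\mu(\ud z)$ is a probability measure. Note that
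\begin{equation}\label{equivariance}
k_{\lambda t}(\lambda z)=\lambda^Hk_t(z),\qquad(k_{t+s}-k_s)(x+s,y)=k_t(x,y).
\end{equation}

Let $q\ge0$ be nonincreasing on $(0,\infty)$ with $\int_0^\infty q^2=1$, and set $q=0$ on $(-\infty,0]$. Write $Q(s)=(\int_s^\infty q^2)^{1/2}$. Take a measurable version of the Gaussian field
\[
\Gamma(x,y)=\int q\Big(\log\frac{y'}y\Big)\one_{\{|x'-x|<y'/2\}}\,W'(\ud x',\ud y').
\]
It has unit variance, and its covariance is
\begin{equation}\label{cov}
\cC(z_1,z_2)=\int_{y_1\vee y_2}^\infty q\Big(\log\frac{y'}{y_1}\Big)q\Big(\log\frac{y'}{y_2}\Big)\Big(1-\frac{|x_1-x_2|}{y'}\Big)_+\frac{\ud y'}{y'}\in[0,1].
\end{equation}
In particular, for a Brownian motion $w$,
\begin{equation}\label{ma}
\{\Gamma_t\}_{t\in\R}:=\{\Gamma(0,e^t)\}_{t\in\R}\stackrel{\mathrm{law}}=\Big\{\int_\R q(s-t)\,\ud w_s\Big\}_{t\in\R} .
\end{equation}
For $\varepsilon\in(0,1]$ and $a=\sqrt{1-\varepsilon^2}$, define
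\begin{equation}\label{example}
B_t=\int k_t(z)\big(a+\varepsilon\Gamma(z)\big)\,W(\ud z)=aB^H_t+\varepsilon Z_t .
\end{equation}
Here $B_t^H=\int k_t\,\ud W$ is a fractional Brownian motion by \eqref{equivariance}, and $Z_t=\int k_t\Gamma\,\ud W$ lies in the second chaos of $(W,W')$. Finally, put
\[
\varphi(x)=(a+\varepsilon x)^2-1=2a\varepsilon x+\varepsilon^2(x^2-1),\qquad g(r)=4a^2\varepsilon^2r+2\varepsilon^4r^2 ,
\]
so that $\E[\varphi(\Gamma(z_1))\varphi(\Gamma(z_2))]=g(\cC(z_1,z_2))$.

The next lemma shows that $V_n$ feels the memory of $\{\Gamma_t\}$ only at lags of order $\log n$, while the estimators feel it at lags of order $T$.

\begin{lemma}\label{construction}
The process \eqref{example} has a version in $\cB_H$, and its increments are mixing. Moreover,
\begin{equation}\label{Vn}
\Vert V_n\Vert^2\le Cn^{(H-1)/2}+2g\big(Q(\tfrac14\log n)^2\big)
\end{equation}
and
\begin{equation}\label{embed}
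\Delta_T=m(\theta)\,\frac HT\int_0^{T/H}\varphi(\Gamma_t)\,\ud t+O_{L^2}(T^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}[\textbf{Proof}]
\textit{Step 1: invariance.} The maps $z\mapsto\lambda z+(s,0)$ preserve the law of $(W,W')$. The kernel defining $\Gamma$ is unchanged when such a map is applied to both of its arguments. With \eqref{equivariance}, this shows that $B$ is $H$-self-similar with stationary increments. We have $\E B_1^2=1$ and all moments are finite, so Kolmogorov's criterion gives a continuous version.

Horizontal translates of any function in $L^2(\mu)$ tend weakly to zero. Hence horizontal translation of $(W,W')$ is a mixing flow. The flow $\tau$ is a factor of it, so it is mixing too.

Given $W'$, the integrals $\xi_i=\int h_i\,(a+\varepsilon\Gamma)\,\ud W$, with $h_1,h_2\in L^2(\mu)$, are jointly Gaussian. By Minkowski's inequality,
\begin{equation}\label{conditional}
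\E\Cov(\xi_1^2,\xi_2^2\mid W')=2\,\E\Big(\int h_1h_2\,(a+\varepsilon\Gamma)^2\,\ud\mu\Big)^2\le C\Big(\int|h_1h_2|\,\ud\mu\Big)^2 .
\end{equation}

\textit{Step 2: proof of \eqref{Vn}.} Let $\gamma(s)=\Cov(B_1^2,(B_{s+1}-B_s)^2)$ and $s\ge4$. Conditioning on $W'$ and using \eqref{conditional} and Lemma \ref{kernel}, we get
\[
0\le\gamma(s)\le Cs^{4H-4}+\iint g\big(\cC(z_1,z_2+(s,0))\big)\,\pi(\ud z_1)\pi(\ud z_2).
\]
By Lemma \ref{kernel}, the set where $\max(|x|,y)>\sqrt s/2$ has $\pi$-measure at most $Cs^{H-1}$. If $z_1$ and $z_2$ both lie outside this set, the horizontal distance between $z_1$ and $z_2+(s,0)$ is at least $s/2$. Only $y'>s/2$ then contributes to \eqref{cov}, and the Cauchy-Schwarz inequality bounds the covariance by $Q(\frac12\log s)^2$. Thus
\[
\gamma(s)\le Cs^{H-1}+g\big(Q(\tfrac12\log s)^2\big).
\]
Now use $\Vert V_n\Vert^2\le\frac2n\sum_{j=0}^{n-1}|\gamma(j)|$, and bound the terms with $j<\sqrt n$ by $\gamma(0)$.

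\textit{Step 3: proof of \eqref{embed}.} Let $\Lambda_t=e^{-Ht}B_{e^t}=L_{Ht}$. By \eqref{Delta} and Lemma \ref{dilation}, it suffices to show that
\begin{equation}\label{goal}
\int_0^T(\Lambda_t^2-1)\,\ud t=\int_0^T\varphi(\Gamma_t)\,\ud t+O_{L^2}(\sqrt T).
\end{equation}
By \eqref{equivariance}, $\Lambda_t=\int k_1(e^{-t}z)(a+\varepsilon\Gamma(z))\,W(\ud z)$. Hence
\[
\E(\Lambda_t^2\mid W')-1=\int\varphi(\Gamma(e^tz))\,\pi(\ud z).
\]
The stationary process $\Lambda_t^2-\E(\Lambda_t^2\mid W')$ is centered, and its covariance decays exponentially by \eqref{conditional} and Lemma \ref{kernel}. Its integral over $[0,T]$ is therefore $O_{L^2}(\sqrt T)$.

Now fix $z=(x,y)$ and consider the centered stationary process
\[
\Theta_t=\varphi(\Gamma(e^tx,e^ty))-\varphi(\Gamma(0,e^ty)).
\]
If $t\ge0$ and $z'$ is any point of height $e^ty$, then \eqref{cov} and the Cauchy-Schwarz inequality give
\[
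|\cC((x,y),z')-\cC((0,y),z')|\le\min(1,e^{-t}|x|/y).
\]
As $g$ is Lipschitz on $[0,1]$, we obtain $|\E\Theta_0\Theta_t|\le C\min(1,e^{-t}|x|/y)$. Also $\Gamma(0,e^ty)=\Gamma_{t+\log y}$. It follows that
\[
\Big\Vert\int_0^T\big[\varphi(\Gamma(e^tz))-\varphi(\Gamma_t)\big]\,\ud t\Big\Vert\le C\sqrt{T\big(1+\log^+(|x|/y)\big)}+C|\log y| .
\]
Both logarithms are $\pi$-integrable by Lemma \ref{kernel}. Integrating against $\pi$ proves \eqref{goal}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
Let $F_0=B_1^2-1$. As in the proof of Lemma \ref{reduction}, $\Vert F_0\circ\tau_s-F_0\Vert\le C|s|^H$. For an integer $n\ge1$ we have $A_nF_0=\int_0^1V_n\circ\tau_s\,\ud s$. Hence
\[
\Vert A_hF_0\Vert\le\Vert V_{\lfloor h\rfloor}\Vert+\Vert F_0\Vert/h,\qquad h\ge1 .
\]
Since $(k-1)\log2\ge k/3$ for $k\ge2$ and $v$ is admissible, we get $b_{F_0}(k)\le Cv(k/3)$ for all $k\ge1$. By monotonicity,
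\[
2^{j/2}v(2^j/3)\le C\int_{2^{j-1}/3}^{2^j/3}\frac{v(x)}{\sqrt x}\,\ud x .
\]
Thus $N_T(F_0)\le CJ(T)$ for $T\ge1$.

By \eqref{Delta}, $T\Delta_T=S_TF+O_{L^2}(1)$, where $F=m(\theta)F_0+K$ is centered and $N_T(F)\le CJ(T)$. Lemma \ref{dilation} gives $\Vert\Delta_T\Vert\le Cr_T$. If $J(\infty)<\infty$ and the increments are ergodic, it also gives $T\Var\Delta_T\to\sigma_F^2$ and $\sqrt T\Delta_T\tolaw\mathcal N(0,\sigma_F^2)$. All assertions now follow from \eqref{expansion}, with $\sigma=\sigma_F/m(\theta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Take the noise \eqref{example} with the function $q$ of Lemma \ref{profile} in the appendix. We have $g(r)\le4r$ on $[0,1]$ and $Q(\frac14\log n)\le v(\log n)$. So \eqref{Vn} and the admissibility of $v$ show that $B\in\cB_H(v)$.

The variable $\Xi_T=\frac HT\int_0^{T/H}\varphi(\Gamma_t)\,\ud t$ lies in the sum of the first two chaoses. Its norm is at least that of its first chaos component. By Lemma \ref{profile} and the monotonicity of $J$,
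\[
\Vert\Xi_T\Vert\ge2a\varepsilon\,\frac HT\,\Big\Vert\int_0^{T/H}\Gamma_t\,\ud t\Big\Vert\ge c\,r_T .
\]
Proposition \ref{cw} gives $\P(|\Xi_T|\le\eta r_T)\le C\sqrt\eta$. Since $J(\infty)=\infty$, the remainder in \eqref{embed} is $o_\P(r_T)$. Hence
\[
\limsup_{T\to\infty}\P(|\Delta_T|\le\eta r_T)\le C\sqrt\eta .
\]
By the previous proof, $\Delta_T\to0$ in probability. So \eqref{expansion} transfers this bound to both estimators.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{noncentral}}]
Take $\varepsilon=1$ and $q(u)=\sqrt\beta\,(1+u)^{-(1+\beta)/2}$ for $u>0$. Then $B=Z$, $\varphi(x)=x^2-1$, $g(r)=2r^2$ and $Q(s)^2=(1+s)^{-\beta}$. By \eqref{Vn}, $B\in\cB_H(v)$.

By \eqref{ma} and Brownian scaling, $T^{\beta-1}\int_0^T(\Gamma_t^2-1)\,\ud t$ has the law of the double Wiener-It\^o integral of
\[
\beta\int_0^1\Big(\frac1T+x_1-t\Big)^{-\frac{1+\beta}2}\Big(\frac1T+x_2-t\Big)^{-\frac{1+\beta}2}\one_{\{t<x_1\wedge x_2\}}\,\ud t .
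\]
As $T\to\infty$, these kernels increase to the kernel $f$ of \eqref{rosenblatt}. Moreover,
\[
\iint_{\R^2}f^2=C\int_0^1\int_0^1|t-s|^{-2\beta}\,\ud t\,\ud s<\infty .
\]
So the kernels converge in $L^2(\R^2)$. Since $\beta<\frac12$, \eqref{embed} gives $T^\beta\Delta_T\tolaw m(\theta)H^\beta\mathcal R_\beta$, and \eqref{expansion} completes the proof.
\end{proof}

\begin{rmk}\label{ratio}
The slow rates belong to the two estimators and not to the model. Let $\bar X_t=\int_0^te^{-(t-s)}X_s\,\ud s$. Up to a term that is exponentially small in $L^4$, this equals $\int_0^\infty e^{-\theta u}L_{t-u}\,\ud u$, whose variance is $\bar m(\theta)=\int(\theta^2+\lambda^2)^{-1}\,\widehat\rho(\ud\lambda)$. By Lemmas \ref{dilation} and \ref{reduction}, the slow term cancels in the ratio:
\[
\frac{\int_0^TX_t^2\,\ud t}{\int_0^T\bar X_t^2\,\ud t}=\frac{m(\theta)}{\bar m(\theta)}+O_\P(T^{-1/2})\qquad\text{for every }B\in\cB_H(v).
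\]
The derivative of $m/\bar m$ is the covariance of $1+\lambda^2$ and $-2\theta/(\theta^2+\lambda^2)$ under the probability measure proportional to $(\theta^2+\lambda^2)^{-1}\widehat\rho(\ud\lambda)$. Both functions increase strictly with $|\lambda|$, so the derivative is positive. Inverting the ratio thus gives a $\sqrt T$-consistent estimator.
\end{rmk}

\section{Appendix}

\begin{lemma}\label{kernel}
The function $k_1$ is a nonzero element of $L^2(\mu)$. The measure $\pi$ is carried by $\{|x|\le1+y\}$, and for $R>0$
\begin{equation}\label{tails}
\pi(y\ge R)\le CR^{2H-2},\qquad\pi(y\le R)\le CR^{2H}.
\end{equation}
Moreover, for $s\ge4$ and $t\ge0$,
\[
\int|k_1(z)k_1(z-(s,0))|\,\mu(\ud z)\le Cs^{2H-2},\qquad\int|k_1(z)k_1(e^{-t}z)|\,\mu(\ud z)\le Ce^{-ct}.
\]
\end{lemma}

\begin{proof}[\textbf{Proof}]
We have $|k_1(x,y)|\le c_Hy^H\min(1,1/y)$, and $k_1$ vanishes unless $|x|\le y$ or $|x-1|\le y$. For fixed $y$, these conditions define a set of length at most $4y$. So the $y$-marginal of $k_1^2\mu$ has density at most $Cy^{2H-1}\min(1,y^{-2})$. This proves the first assertions and \eqref{tails}.

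The product $k_1(z)k_1(z-(s,0))$ vanishes for $y<(s-1)/2$. By the Cauchy-Schwarz inequality, the first integral is at most $\pi(y\ge(s-1)/2)$. Splitting the second integral at $y=e^{t/2}$, we bound it in the same way by $\pi(y\ge e^{t/2})^{1/2}+\pi(y\le e^{-t/2})^{1/2}$. Now apply \eqref{tails}.
\end{proof}

The last lemma supplies the function $q$ used in the proof of Theorem \ref{lower}.

\begin{lemma}\label{profile}
For every admissible $v$ there is a nonincreasing $q\ge0$ on $(0,\infty)$ with $\int_0^\infty q^2=1$ and $Q(s)\le v(4s)$, such that the process \eqref{ma} satisfies
\[
\Big\Vert\int_0^T\Gamma_t\,\ud t\Big\Vert\ge c\sqrt T\,J(T),\qquad T>0 .
\]
\end{lemma}

\begin{proof}[\textbf{Proof}]
Let $\xi$ be a positive random variable with $\P(\xi>x)=v(4x)^2$, and put $q(u)^2=\E(\xi^{-1}\one_{\{\xi>u\}})$ for $u>0$. Then $q$ is nonincreasing and $Q(s)^2=\E(1-s/\xi)_+$. Hence $Q(0)=1$ and $\frac12v(8s)^2\le Q(s)^2\le v(4s)^2$. The lower bound gives
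\begin{equation}\label{JQ}
\int_0^T\frac{Q(s)}{\sqrt s}\,\ud s\ge\frac14J(8T)\ge\frac14J(T).
\end{equation}

For $0<s\le T$, cover $[s,T]$ by the intervals $[2^js,2^{j+1}s]$. By the monotonicity of $q$,
\[
Q(s)\le Q(T)+\sum_{j\ge0,\ 2^js\le T}\sqrt{2^js}\;q(2^js).
\]
Dividing by $\sqrt s$ and integrating, we obtain
\begin{equation}\label{hardy}
\int_0^T\frac{Q(s)}{\sqrt s}\,\ud s\le2\sqrt T\,Q(T)+\sum_{j\ge0}2^{-j/2}\int_0^Tq(u)\,\ud u .
\end{equation}

On the other hand, by \eqref{ma}, the variance of $\int_0^T\Gamma_t\,\ud t$ is $\int_0^\infty h(s)^2\,\ud s$, where $h(s)=\int_0^Tq(s-t)\,\ud t$. For $T/2\le s\le T$ we have $h(s)=\int_0^sq\ge\frac12\int_0^Tq$. For $s>T$ we have $h(s)\ge Tq(s)$. Therefore
\[
\Big\Vert\int_0^T\Gamma_t\,\ud t\Big\Vert^2\ge\frac T8\Big(\int_0^Tq(u)\,\ud u\Big)^2+T^2Q(T)^2 .
\]
Combining this with \eqref{JQ} and \eqref{hardy} proves the lemma.
\end{proof}

\end{document}
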